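# Admissibility of Linear Time Series Models with Dependent Innovations: Sharp Cone Constraints under Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seo (2026) characterized the Hilbert-space linear processes with independent innovations that stay in a closed convex cone: the mean must cover the sum of the worst contributions of all lags. We determine what replaces this condition under strong mixing. If the mixing coefficients are at most $e^{-\varphi(n)}$, then for every operator filter the mean must still cover a sum over lags, in which lag $j$ has weight $\{1+\sum_{n\le j}1/\varphi(n)\}^{-1/2}$. These weights are optimal for a class of rates that includes every $\varphi(n)\asymp n^\gamma(\log n)^\beta$ with $\gamma>0$. Under geometric mixing the weight is $(\log j)^{-1/2}$. When the weights stay away from zero, we obtain a necessary and sufficient support condition for bounded finite-rank innovations. For a fractional filter of order $d$, the mixing rate $\exp(-cn^\gamma)$ forces the leading term into the lineality space of the cone precisely when $\gamma\ge1-2d$.

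## 1 Introduction

Linear processes are the standard description of serial dependence in vector and functional time series. When the observations are quantile functions, densities or covariance operators, such a model makes sense only if its realizations stay in a convex cone. A model with this property is called admissible.

Seo (2026, Theorem 1) characterized admissibility for independent and identically distributed innovations. The worst values at different lags can then occur together, so their effects add. He observed that his condition remains sufficient, but not necessary, under dependence, and left the dependent case open. The difficulty is that an adverse shock may be offset by shocks at other dates. Admissibility concerns events of arbitrarily small probability, so even very weak dependence can matter.

We find how much offsetting a given strong mixing rate permits. Theorem 1 gives a weighted condition for arbitrary operator coefficients, and an exact support criterion at fast rates. Theorem 2 shows that the weights cannot be improved. Proposition 1 is a more elementary extension that contains Seo's theorem in full.

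Our lower bound is a one-sided, weighted inequality of Sidon type. Bounded subgaussian orthonormal systems need not satisfy Sidon's inequality (Bourgain and Lewko, 2017), even if they are martingale differences (Pisier, 2018). Rates slightly faster than geometric appear in the large deviation theorem of Bryc and Dembo (1996). Bounded or nonnegative long-memory processes with dependent innovations were constructed by Hammond and Sheffield (2013) and Giraitis et al. (2018). Our question is how weak that dependence can be.

The proof of the lower bound combines Riesz products with Cantor-type blocking, which Merlevède et al. (2009) used for deviation bounds. The constructions use stopped martingales, the inclusion–exclusion measure of Shearer (1985), and the finitely dependent colouring of Holroyd and Liggett (2016). Repeated modification of a law while preserving its low-order marginals also occurs in Bradley and Pruss (2009).

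Throughout, $\mathcal C$ is a closed convex cone in a real separable Hilbert space $\mathcal H$, and

$$X_t=\mu+\sum_{j\ge0}a_j\varepsilon_{t-j},\qquad t\in\mathbb Z,\tag{1}$$

with $\mu\in\mathcal H$ and bounded operators $a_j$. Proofs are in Appendix A.

## 2 Admissibility through innovation support and mixing

### 2.1 Geometry and the innovation process

Let $\mathcal C^*$ be the dual cone and $\operatorname{lin}(\mathcal C)=\mathcal C\cap(-\mathcal C)=(\mathcal C^*)^\perp$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The letters $c,C$ denote positive constants that may change between occurrences.

**Assumption 1 (Linear process).** The sequence $\{\varepsilon_t\}$ is strictly stationary, centred and square integrable, with covariance operator $\Sigma$. The series (1) converges in mean square.

Let $\mathcal K_m$ be the closed convex hull of the support of $(\varepsilon_0,\dots,\varepsilon_{-m})$, and put

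$$\kappa_m(g_0,\dots,g_m)=\operatorname{ess\,inf}\sum_{j=0}^m\langle g_j,\varepsilon_{-j}\rangle=\inf_{x\in\mathcal K_m}\sum_{j=0}^m\langle g_j,x_j\rangle .$$

Write $\mathcal K=\mathcal K_0$ and $\kappa=\kappa_0\le0$. We say that the *support criterion holds* if

$$\operatorname{ess\,inf}\langle h,X_t\rangle=\langle h,\mu\rangle+\sum_{j\ge0}\kappa(a_j^*h)\qquad(h\in\mathcal H).\tag{2}$$

In that case the following are equivalent:

1. $X_t\in\mathcal C$ almost surely.
2. The right side of (2) is nonnegative for all $h\in\mathcal C^*$.
3. $\mu+\sum_{j\le m}a_jx_j\in\mathcal C$ for all $m$ and all $x_j\in\mathcal K$.

The equivalence follows from the bipolar theorem and the separability of $\mathcal C^*$. Seo's theorem states that the support criterion holds for independent innovations.

Let $\alpha(n)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(\varepsilon_t:t\le0)$ and $B\in\sigma(\varepsilon_t:t\ge n)$.

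**Definition 1.** A *rate* is a nondecreasing function $\varphi:\{1,2,\dots\}\to(0,\infty)$ such that $\varphi(Kn)\ge2\varphi(n)$ for some integer $K$ and all $n$. A sequence *mixes at rate* $\varphi$ if $\alpha(n)\le e^{-\varphi(n)}$ for all $n$. We put

$$W(j)=1+\sum_{n=1}^j\frac1{\varphi(n)}.$$

**Assumption 2 (Moments and nondegeneracy).** There are $p>2$ and $A_0<\infty$ such that, for all $g,g_0,\dots,g_m\in\mathcal H$,

$$\|\langle g,\varepsilon_0\rangle\|_p\le A_0\|\Sigma^{1/2}g\|,\qquad \sum_{j=0}^m\|\Sigma^{1/2}g_j\|^2\le A_0^2\,\Big\|\sum_{j=0}^m\langle g_j,\varepsilon_{-j}\rangle\Big\|_2^2 .$$

The first inequality is automatic if $\Sigma$ has finite rank and $\mathbb E\|\varepsilon_0\|^p<\infty$. The second holds for every white noise, and hence for martingale differences.

### 2.2 Criteria for admissibility

**Theorem 1 (Admissibility under mixing).** *Let Assumptions 1 and 2 hold, and let the innovations mix at rate $\varphi$.*

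*(a) There is $c>0$, depending only on $p$, $A_0$ and $\varphi$, such that for every $h\in\mathcal H$,*

$$\operatorname{ess\,inf}\langle h,X_t\rangle\le\langle h,\mu\rangle-c\sum_{j\ge0}\frac{\|\Sigma^{1/2}a_j^*h\|}{\sqrt{W(j)}}.\tag{3}$$

*Admissibility therefore requires the right side to be nonnegative for all $h\in\mathcal C^*$.*

*(b) Suppose also that $W$ is bounded, $\varepsilon_0$ is bounded and $\Sigma$ has finite rank. Then $X_t\in\mathcal C$ almost surely if and only if, for every $h\in\mathcal C^*$,*

$$\sum_{j\ge0}\kappa(a_j^*h)>-\infty\quad\text{and}\quad\langle h,\mu\rangle+\lim_{m\to\infty}\kappa_m(a_0^*h,\dots,a_m^*h)\ge0 .$$

*The first condition ensures that the limit exists. If $\mathcal K_m=\mathcal K^{m+1}$ for all $m$, the support criterion holds.*

Part (a) places no sign, monotonicity or smoothness condition on the filter, and it allows unbounded innovations of infinite rank. For $\varphi(n)\asymp n^\gamma(\log n)^\beta$, the weights are as follows.

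| Rate | Order of $W(j)^{-1/2}$ |
|---|---|
| $\gamma>1$, or $\gamma=1$ and $\beta>1$ | $1$ |
| $\gamma=1$, $\beta=1$ | $(\log\log j)^{-1/2}$ |
| $\gamma=1$, $\beta<1$ | $(\log j)^{(\beta-1)/2}$ |
| $0<\gamma<1$ | $j^{(\gamma-1)/2}(\log j)^{\beta/2}$ |

**Example 1 (Role of the assumptions).** Let $Y_t$ be independent standard exponential variables, let $0<\rho<1$, and put $\varepsilon_t=(Y_t-1)-\rho(Y_{t-1}-1)$. These innovations are 1-dependent and satisfy Assumption 2. Taking $Y_{-m-1}$ large shows that $\mathcal K_m=\mathbb R^{m+1}$. Yet $1+\sum_j\rho^j\varepsilon_{t-j}=Y_t\ge0$, so (b) fails without boundedness. Next, let $\varepsilon_t=\eta_t-\eta_{t-1}$ with independent random signs $\eta_t$. Then $|\sum_j\varepsilon_{t-j}/(j+1)|\le2$, so (a) fails without nondegeneracy.

Neither mixing nor Assumption 2 is needed if the past never narrows the range of the next innovation.

**Proposition 1 (Full conditional support).** *Let Assumption 1 hold. Suppose that $\mathbb P(\langle g,\varepsilon_0\rangle<x\mid\varepsilon_{-1},\varepsilon_{-2},\dots)>0$ almost surely whenever $g\in\mathcal H$ and $x>\kappa(g)$. Then the support criterion holds.*

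This covers independent innovations and, for example, square-integrable Gaussian GARCH innovations.

### 2.3 Optimality of the weights

We consider two classes of rates.

- **(A) Nearly geometric.** The ratio $\omega(n)=\varphi(n)/n$ satisfies $\omega(m)\asymp\omega(n)$ uniformly for $2\le n\le m\le n^2$.
- **(B) Subgeometric.** $W(n)\le Cn/\varphi(n)$ for all $n$.

Every rate in the table satisfies (A) or (B), or has bounded $W$.

**Theorem 2 (Sharpness).** *Suppose that $\varphi$ satisfies (A) or (B), or that $W$ is bounded.*

*(a) There is a strictly stationary white noise $e_t\in\{-1,0,1\}$, with variance at least $1/2$ and mixing at rate $\varphi$, such that*

$$c\sum_{j\ge0}\frac{b_j}{\sqrt{W(j)}}\le-\operatorname{ess\,inf}\sum_{j\ge0}b_je_{t-j}\le\Big\|\sum_{j\ge0}b_je_{t-j}\Big\|_\infty\le C\sum_{j\ge0}\frac{b_j}{\sqrt{W(j)}}\tag{4}$$

*for every nonincreasing square-summable sequence $b_j\ge0$. Under (A), the $e_t$ can be pairwise independent signs. Under (B), they can be martingale differences.*

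*(b) If $W$ is unbounded, there are scalar innovations that satisfy Assumptions 1 and 2, mix at rate $\varphi$, and have $\mathcal K_m=[-1,1]^{m+1}$ for all $m$, but drive a nonnegative process (1) with $\sum_j\kappa(a_j)=-\infty$.*

Under geometric mixing, for instance, a decreasing filter $b_j\asymp1/(j\log j)$ can generate a nonnegative process from bounded nondegenerate white noise. The filter $b_j\asymp1/(j\sqrt{\log j})$ never can. By (b), geometric mixing does not preserve the support criterion even when every finite combination of extreme shocks is possible.

## 3 Restrictions from mixing and persistence

Write $F_m=\sum_{j\le m}a_j$. Theorem 1 restricts these cumulative responses whether or not they have a normalized limit.

**Corollary 1 (Cumulative responses).** *Under the conditions of Theorem 1(a), admissibility implies*

$$\|\Sigma^{1/2}F_m^*h\|\le\sum_{j\le m}\|\Sigma^{1/2}a_j^*h\|\le C\langle h,\mu\rangle\sqrt{W(m)}\qquad(h\in\mathcal C^*,\ m\ge0).$$

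This follows from (3) because $W$ is increasing. For fractional filters, Assumption 2 can be replaced by a single moment condition. Let $\Lambda$ be the long-run covariance operator, defined by $\langle g,\Lambda g\rangle=\sum_{k\in\mathbb Z}\operatorname{cov}(\langle g,\varepsilon_0\rangle,\langle g,\varepsilon_k\rangle)$.

**Theorem 3 (Fractional threshold).** *Let $0<d<1/2$.*

*(a) Let Assumption 1 hold with $\mathbb E\|\varepsilon_0\|^p<\infty$ for some $p>2$, and let the innovations mix at rate $\varphi$. Suppose $\|a_j-j^{d-1}B\|_{\rm op}=o(j^{d-1})$ for a bounded operator $B$, and*

$$\sum_{j\ge1}j^{d-1}W(j)^{-1/2}=\infty.\tag{5}$$

*Then admissibility implies $\operatorname{ran}(B\Lambda^{1/2})\subseteq\operatorname{lin}(\mathcal C)$.*

*(b) Suppose $\varphi$ satisfies (B) and (5) fails. Whenever $\mu\pm v\in\mathcal C$, there is an admissible model with such a filter and with $\operatorname{ran}(B\Lambda^{1/2})=\operatorname{span}\{v\}$. Its innovations are bounded martingale differences that mix at rate $\varphi$.*

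For $\varphi(n)=cn^\gamma$, condition (5) holds exactly when $\gamma\ge1-2d$. This is therefore the range in which the fractional restriction of Seo (2026, Theorem 3) survives dependence. For white noise, $\Lambda=\Sigma$ and the two conclusions coincide.

## 4 Admissible dynamics of quantile functions and densities

Take $\mathcal H=L^2(0,1)$. The lineality space of the quantile cone consists of the constants, and that of the nonnegative cone is zero. When $\gamma\ge1-2d$, the leading fractional term is thus a location shift for quantiles and vanishes for densities. Slower mixing permits long memory in shape.

**Example 2 (Fractional shape variation).** Let $0<\gamma<1-2d$, take $e_t$ from Theorem 2(a) with $\varphi(n)=n^\gamma$, and put

$$Z_t=\lambda\sum_{j\ge0}b_je_{t-j},\qquad b_j=\frac{\Gamma(j+d)}{\Gamma(d)\,j!}.$$

The $b_j$ decrease and $b_j\sim j^{d-1}/\Gamma(d)$, so (4) gives $|Z_t|\le1$ for small $\lambda>0$. Using the directions in Seo's examples, $u+Z_tu(1-u)$ is a quantile function and $1+Z_t(2u-1)$ is a density. The coefficient $Z_t$ has exactly the ARFIMA$(0,d,0)$ autocorrelations. With independent nondegenerate $e_t$, neither model is admissible for any $\lambda>0$.

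## 5 Discussion and concluding remarks

Mixing allows the contribution of lag $j$ to be discounted by $W(j)^{-1/2}$, and by no more. The weighted condition is necessary for every innovation law in the class. Its converse concerns the existence of a suitable law and is proved for monotone scalar filters. For a given law, the exact criteria are Theorem 1(b) and Proposition 1. We have not settled optimality for rates outside Theorem 2, or the corresponding problem for polynomial mixing.

## Appendix A Proofs of the main results

### A.1 A lower bound for weighted sums

We use the covariance inequality of Davydov (1968): if $U,V$ are measurable with respect to $\sigma$-fields with strong mixing coefficient $\alpha$, and $1/p_1+1/p_2\le1$, then

$$|\operatorname{cov}(U,V)|\le C\alpha^{1-1/p_1-1/p_2}\|U\|_{p_1}\|V\|_{p_2}.\tag{6}$$

Set $\alpha(0)=1$. Every rate grows at least like a positive power of $n$, so $\sum_nn^2\alpha(n)^a<\infty$ for all $a>0$. Intervals are intervals of integers.

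In this subsection the innovations mix at rate $\varphi$, and $\xi_j$ is a centred real function of $\varepsilon_{-j}$. We assume $\|\xi_j\|_p\le s_j$, where $p>2$ and $\sum_js_j^2<\infty$. Put $Z_J=\sum_{j\in J}\xi_j$ and $s(J)=(\sum_{j\in J}s_j^2)^{1/2}$.

**Lemma A.1.** *We have $\|Z_J\|_2\le Cs(J)$. For every $\delta>0$ there is $\delta'=\delta'(\delta,p,\varphi)>0$ such that, for finite $J$, $\|Z_J\|_2\ge\delta s(J)$ implies $\mathbb E|Z_J|\ge\delta's(J)$.*

*Proof.* The first claim follows by summing (6). For the second, normalize $s(J)=1$. Let $\xi_j'$ be the centred version of $\xi_j1\{|\xi_j|\le Ts_j\}$, and put $Z'=\sum_J\xi_j'$. For $2<p'<p$ we have $\|\xi_j-\xi'_j\|_{p'}\le2T^{1-p/p'}s_j$. By the first claim, we can fix $T$ so that $\|Z_J-Z'\|_2\le\delta/4$.

If $i\le j\le k\le l$ have largest spacing $r$, then (6) gives

$$|\mathbb E\xi'_i\xi'_j\xi'_k\xi'_l|\le CT^4s_is_js_ks_l\{\alpha(r)+\alpha(j-i)\alpha(l-k)\}.$$

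Summing, with $4s_is_js_ks_l\le s_i^4+s_j^4+s_k^4+s_l^4$ in the first term, gives $\|Z'\|_4\le CT$. Hölder's and Chebyshev's inequalities now give $\|Z_J1\{|Z_J|>x\}\|_2\le\delta/2$ for some $x=x(\delta,p,\varphi)$. Hence $3\delta^2/4\le x\,\mathbb E|Z_J|$. ∎

**Lemma A.2.** *Let $N_0\ge0$. Suppose $\|Z_I\|_2\ge\delta s(I)$ for every finite interval $I\subset[N_0,\infty)$ with $|I|\ge N_0$. Then*

$$\operatorname{ess\,inf}\sum_{j\ge0}\xi_j\le-c\sum_{j\ge N_0}\frac{s_j}{\sqrt{W(j)}}+Cs([0,N_0)),$$

*where $c,C$ depend only on $\delta,p,\varphi,N_0$.*

*Proof.* We construct an equivalent probability measure under which the sum has a very negative mean. Let $R\ge100$ be a constant, chosen at the end.

*Step 1: cells.* Put $\psi(x)=\min\{n:\varphi(n)\ge x\}$. Then $\psi(2x)\le K\psi(x)$, and $W(kn)\le kW(n)$ for positive integers $k$. Since $\psi(x)=1+\#\{n:\varphi(n)<x\}$,

$$\sum_{k\ge0:\,2^k\le i}2^{-k}\psi(2^k)\le2W(\psi(i)),\qquad \psi(i)\le iW(\psi(i)).$$

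Partition $[N_0,\infty)$ into consecutive *cells* $J_1,J_2,\dots$ of lengths $\lambda_i=\lceil A\,W(\psi(i))\rceil$. By these inequalities, we can choose $A\ge\max(N_0,1)$ so that

$$\lambda_{\lceil i/2\rceil}\ge R\sum_{k:\,2^k\le i}2^{-k}\psi(6R2^k)\qquad(i\ge1).\tag{7}$$

If $j\in J_i$ and $i\ge2$, then $j\ge\lfloor i/2\rfloor W(\psi(\lceil i/2\rceil))\ge\psi(i)/(3K)$. Thus $\lambda_i\le CW(j)$, which also holds for $i=1$. By Cauchy–Schwarz,

$$s(J_i)\ge c\sum_{j\in J_i}s_jW(j)^{-1/2}.\tag{8}$$

Fix $N$ and put $V=\sum_{i\le N}s(J_i)$. Give $j\in J_i$ the mass $w_j=s_j^2/s(J_i)$, with $0/0=0$. The first $N$ cells have total mass $V$.

*Step 2: gaps.* We build a binary tree of intervals with root $J_1\cup\dots\cup J_N$. A node meeting $q\le8$ cells is a leaf. If $q>8$, choose $k$ with $2^k\le q/3<2^{k+1}$. The *core* of the node is the union of the $2^k$ cells that follow its first $\lfloor q/3\rfloor$ cells. Remove from the core an interval of length $2\psi(Rq)$ with least mass, called a *gap*. The two remaining parts of the node are its children.

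If the core contains $J_i$, then $2^k<i$ and all its cells have index greater than $i/2$. Its length is therefore at least $2^k\lambda_{\lceil i/2\rceil}$. By (7) the gap fits, and it carries at most the fraction $4\psi(6R2^k)/(2^k\lambda_{\lceil i/2\rceil})$ of the mass of the core. Each child meets between $3$ and $3q/4$ cells, so each $k$ occurs at most three times along a branch. By (7), the union $G$ of the gaps has mass $w(G)\le12V/R$.

Every leaf contains a whole cell, so each cell meets at most one gap. Cut each gap into two equal halves. Cauchy–Schwarz gives

$$\sum_{\text{half-gaps }H}\ \sum_{i\le N}s(H\cap J_i)\le\sqrt2\sum_{i\le N}\{w(G\cap J_i)s(J_i)\}^{1/2}\le\frac{5V}{\sqrt R}.\tag{9}$$

Put $U=\sum_{\text{leaves }I}s(I)$. Then $V\le8U+5V/\sqrt R$, so $U\ge V/16$.

*Step 3: change of measure.* For each leaf let $f_I=1-\frac12\operatorname{sign}Z_I$. Let $\mathbb Q$ have density proportional to $\prod_If_I$.

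The lags are partitioned into leaves, half-gaps, $[0,N_0)$, and the tail beyond $J_N$. Attach each leaf to itself and each other piece to its adjacent leaf. We claim that a piece $H$ attached to $I$ satisfies

$$\Big|\mathbb E_{\mathbb Q}Z_H-\frac{\mathbb E(Z_Hf_I)}{\mathbb Ef_I}\Big|\le\eta_R\|Z_H\|_2,\qquad \eta_R=C\sum_{q\ge1}(16e^{-R/2})^q.\tag{10}$$

Consider an ancestor of $I$ that meets $q$ cells. Let $F$ be the product of the factors in its child containing $I$, and $F'$ the product in its other child. There are at most $q$ factors altogether, each in $[1/2,2]$. Put $z=\mathbb E(Z_HF)/\mathbb EF$, so that $|z|\le4^q\|Z_H\|_2$. The variables $(Z_H-z)F$ and $F'$ are separated by at least $\psi(Rq)$ lags. By (6),

$$\Big|\frac{\mathbb E(Z_HFF')}{\mathbb E(FF')}-z\Big|=\frac{|\operatorname{cov}((Z_H-z)F,F')|}{\mathbb E(FF')}\le C16^qe^{-Rq/2}\|Z_H\|_2 .$$

Different ancestors have different $q$, so telescoping proves (10).

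For $H=I$, the ratio in (10) is at most $-\mathbb E|Z_I|/3\le-\delta's(I)/3$. For other pieces it is at most $3\|Z_H\|_2$. Lemma A.1 and (9) give

$$\mathbb E_{\mathbb Q}\sum_j\xi_j\le-\Big(\frac{\delta'}3-C\eta_R\Big)U+C\Big\{\frac V{\sqrt R}+s([0,N_0))+s(\text{tail})\Big\},$$

with $C$ independent of $R$ and $N$. For large $R$, the terms involving $U$ and $V$ sum to at most $-cV$. The essential infimum is at most this expectation. Let $N\to\infty$ and use (8). ∎

### A.2 Proofs of Theorem 1, Proposition 1 and Theorem 3

*Proof of Theorem 1.* Put $\xi_j=\langle a_j^*h,\varepsilon_{-j}\rangle$ and $s_j=A_0\|\Sigma^{1/2}a_j^*h\|$. Assumptions 1 and 2 give $\sum_js_j^2<\infty$. Lemma A.2, with $N_0=0$ and $\delta=A_0^{-2}$, proves (a).

In (b), $\varepsilon_0$ lies in a bounded subset of the finite-dimensional space $\operatorname{ran}\Sigma$. Hence $|\langle g,\varepsilon_0\rangle|\le C\|\Sigma^{1/2}g\|$, and centring gives

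$$c\|\Sigma^{1/2}g\|\le\tfrac12\mathbb E|\langle g,\varepsilon_0\rangle|\le-\kappa(g)\le C\|\Sigma^{1/2}g\|.$$

If $\sum_j\kappa(a_j^*h)=-\infty$, part (a) gives $\operatorname{ess\,inf}\langle h,X_t\rangle=-\infty$. Otherwise $\sum_j\xi_j$ converges in $L^\infty$, and its essential infimum is $\lim_m\kappa_m(a_0^*h,\dots,a_m^*h)$. Admissibility is equivalent to $\operatorname{ess\,inf}\langle h,X_t\rangle\ge0$ for all $h\in\mathcal C^*$, which proves the characterization. If $\mathcal K_m=\mathcal K^{m+1}$, then $\kappa_m(g_0,\dots,g_m)=\sum_{j\le m}\kappa(g_j)$, and (2) holds in both cases. ∎

*Proof of Proposition 1.* Let $Y$ be a real function of $\varepsilon_{-1},\varepsilon_{-2},\dots$. For $x>\kappa(g)$ and $y>\operatorname{ess\,inf}Y$, conditioning gives $\mathbb P(\langle g,\varepsilon_0\rangle<x,\,Y<y)>0$. Hence $\operatorname{ess\,inf}(\langle g,\varepsilon_0\rangle+Y)\le\kappa(g)+\operatorname{ess\,inf}Y$.

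Apply this successively at lags $0,\dots,m$. As in Seo's proof, the remainder is centred and so has nonpositive essential infimum. Letting $m\to\infty$ gives "$\le$" in (2). The reverse inequality follows along an almost surely convergent subsequence of partial sums. ∎

*Proof of Theorem 3.* By (6), $\Lambda$ is a well-defined bounded nonnegative operator. Fix $h\in\mathcal C^*$, put $y_t=\langle B^*h,\varepsilon_t\rangle$, and suppose $\sigma^2=\|\Lambda^{1/2}B^*h\|^2>0$.

For a finite interval $I\subset[N_0,\infty)$ with $|I|\ge N_0\ge1$, let $b_j=j^{d-1}1_I(j)$. Then $\sum_j(b_j-b_{j+1})^2\le4\max_jb_j^2\le16N_0^{-1}\sum_jb_j^2$. The ratio $\sum_jb_jb_{j+k}/\sum_jb_j^2$ is thus at most one and tends to one for each $k$, uniformly in $I$, as $N_0\to\infty$. The covariances of $y_t$ are summable, so

$$\operatorname{var}\Big(\sum_jb_jy_{-j}\Big)=\{\sigma^2+o(1)\}\sum_jb_j^2 .$$

By Lemma A.1, the remainders $a_j-j^{d-1}B$, $j\in I$, contribute a sum with variance $o(\sum_jb_j^2)$. Lemma A.2 therefore applies for large $N_0$, with $s_j=C(j+1)^{d-1}$. By (5), $\operatorname{ess\,inf}\langle h,X_t\rangle=-\infty$, a contradiction. Thus $\Lambda^{1/2}B^*$ vanishes on $\mathcal C^*$, which proves (a).

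For (b), take $b_j$ as in Example 2, $a_j=b_j\operatorname{Id}$, and $\varepsilon_t=\lambda e_tv$ with $e_t$ from Theorem 2(a). For small $\lambda>0$, (4) places $X_t$ on the segment joining $\mu-v$ and $\mu+v$. ∎

### A.3 Proof of Theorem 2(a): reduction and case (B)

Write $S_I=\sum_{t\in I}e_t$. It suffices to construct $e_t$ with the stated distributional properties such that, almost surely,

$$|S_I|\le C|I|/\sqrt{W(|I|)}\quad\text{for every finite interval }I.\tag{11}$$

Indeed, $N/\sqrt{W(N)}\le\sum_{j<N}W(j)^{-1/2}$, so summation by parts gives the upper bound in (4). Theorem 1 gives the lower bound. If $W$ is bounded, independent signs satisfy (11).

Assume (B). Let $e^{(0)}_t=\eta_t$ be independent uniform signs, and put $T_k^2=A2^k\varphi(2^{k+2})$ with $A$ large. A *level-$k$ alarm* occurs at time $s$ if the sum of $e^{(k)}$ over some interval of length at most $2^k$ ending at $s$ exceeds $T_k$ in absolute value. It switches off the times $s+1,\dots,s+2^k$. Let $e^{(k+1)}_t$ be zero at times switched off at level $k$, and $e^{(k)}_t$ elsewhere.

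Each $e^{(k)}_t$, and the limit $e_t$, is $\eta_t$ times an indicator determined by earlier signs. All these sequences are therefore stationary martingale differences. Azuma's (1967) inequality bounds by $2e^{-x^2/(2l)}$ the probability that a sum of $l$ such terms exceeds $x$ in absolute value. Thus

$$\mathbb P(e_t^{(k+1)}\ne e_t^{(k)})\le\pi_k:=2\cdot4^k\exp\{-A\varphi(2^{k+2})/2\}.$$

For large $A$, $\mathbb Ee_t^2\ge1-\sum_k\pi_k\ge1/2$.

The variable $e_t^{(k)}$ depends only on the signs at times in $[t-2^{k+1}+2,t]$. For $t\ge1$, let $k(t)$ be the largest $k$ with $2^{k+1}-2<t$. Then $2^{k(t)+2}>t$, and $(e_t^{(k(t))})_{t\ge1}$ is independent of $(e_t)_{t\le0}$. For large $A$ and all $n$,

$$\alpha(n)\le2\sum_{t\ge n}\sum_{k\ge k(t)}\pi_k\le2\sum_{k:\,2^{k+2}>n}2^{k+2}\pi_k\le e^{-\varphi(n)}.$$

Finally, let $2^{k-1}<|I|\le2^k$. An interval switched off at a level at least $k$ meets $I$ in an initial or terminal segment, if at all. The remaining times in $I$, if any, form an interval $[u,v]$ on which $e=e^{(k)}$. There is no level-$k$ alarm at $v-1$, so $|S_I|\le T_k+1$. By (B), $\varphi(2^{k+2})\le C|I|/W(|I|)$, and (11) follows. ∎

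### A.4 Proof of Theorem 2(a): case (A)

Here we exclude clusters of blocks with large sums by inclusion–exclusion, which leaves the joint law of any small number of blocks unchanged. The first lemma adapts Shearer's measure and the usual induction on ratios of partition functions; see Scott and Sokal (2005).

Let $\mathcal F$ be a family of nonempty *forbidden* subsets of $\mathbb Z$, each of diameter at most an integer $M\ge1$. Let $0<\rho\le1/(100M)$. Put $\chi(S)=1$ if $S$ contains no forbidden set, and $\chi(S)=0$ otherwise. For finite $\Gamma$, define

$$\Xi(\Gamma,S)=\sum_{T\subseteq\Gamma}(-\rho)^{|T|}\chi(S\cup T),$$

and for $S\subseteq\Gamma$ put $\nu_\Gamma(S)=\rho^{|S|}\,\Xi(\Gamma\setminus S,S)$.

**Lemma A.3.** *(a) The $\nu_\Gamma$ are consistent probability laws, concentrated on $\{\chi=1\}$, and $\nu_\Gamma(S)\le\rho^{|S|}(1+2\rho)^{|\Gamma|}$.*

*(b) Let $V$ be an interval with $|V|\le M$. Define $\nu^\circ_\Gamma$ after deleting from $\mathcal F$ some subsets of $V$, each with at least $q$ elements. If $u(S)\ge0$ depends only on $S\setminus V$, then*

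$$\sum_Su(S)|\nu_\Gamma(S)-\nu_\Gamma^\circ(S)|\le3(8\rho M)^q\sum_Su(S)\nu^\circ_\Gamma(S).$$

*Proof.* Call a set *linked* if its consecutive points differ by at most $M$. Let $N(T)$ be the set of points within distance $M$ of $T$, so $|N(T)|\le3M|T|$. At most $rM^{r-1}\le(2M)^{r-1}$ linked sets of size $r$ contain a given point. Also $(1+2\rho)^{3M}\le(1-2\rho)^{-3M}\le1.1$.

Suppose $\chi(S)=1$, $\Gamma\cap S=\emptyset$ and $t\in\Gamma$. We prove by induction on $|\Gamma|$ that

$$1-2\rho\le\frac{\Xi(\Gamma,S)}{\Xi(\Gamma\setminus\{t\},S)}\le1+2\rho.\tag{12}$$

If $T,T'$ are more than $M$ apart, then $\chi(S\cup T\cup T')=\chi(S\cup T)\chi(S\cup T')$. Separating the linked component containing $t$ gives

$$\Xi(\Gamma,S)-\Xi(\Gamma\setminus\{t\},S)=\sum_{t\in T\subseteq\Gamma,\ T\text{ linked}}(-\rho)^{|T|}\chi(S\cup T)\,\Xi(\Gamma\setminus N(T),S).$$

By induction, the absolute value of the right side is at most $\Xi(\Gamma\setminus\{t\},S)$ times $\sum_{r\ge1}(2M)^{r-1}(1.1\rho)^r\le2\rho$. This proves (12), and with it nonnegativity and the bound in (a). Möbius inversion gives $\sum_{S\supseteq T}\nu_\Gamma(S)=\rho^{|T|}\chi(T)$, which proves normalization and consistency.

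The functions $\Xi(\cdot,S\cup\{t\})$ and $\Xi(\cdot,S)$ agree on sets disjoint from $N(t)$ when $\chi(S\cup\{t\})=1$. Removing $N(t)$ by means of (12) therefore gives

$$\nu_\Gamma(S\cup\{t\})\le2\rho\,\nu_\Gamma(S)\qquad(t\in\Gamma\setminus S).\tag{13}$$

For (b), both laws vanish at $S$ unless $\chi^\circ(S)=1$, which we assume. In the sum defining $(\Xi-\Xi^\circ)(\Gamma\setminus S,S)$, let $T_0$ be the linked component of $T$ that meets $V$, or the empty set if there is none. There are at most $(2M)^r$ choices of size $r$, and only those with $|S\cap V|+r\ge q$ contribute. Summing over the rest of $T$ gives the factor

$$\Xi^\circ(\Gamma\setminus(S\cup V\cup N(T_0)),S)\le1.1^{r+1}\,\Xi^\circ(\Gamma\setminus S,S).$$

With $z=1/(8\rho M)\ge1$, it follows that

$$|\nu_\Gamma(S)-\nu_\Gamma^\circ(S)|\le\nu^\circ_\Gamma(S)\sum_{r\ge0}(2M\rho)^r1.1^{r+1}z^{|S\cap V|+r-q}\le2z^{|S\cap V|-q}\nu^\circ_\Gamma(S).$$

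Sum over $S\cap V$ with $S\setminus V$ fixed, using (13) for $\nu^\circ_\Gamma$ and $(1+2\rho z)^M\le e^{1/4}<3/2$. ∎

A sequence is *$m$-dependent* if its restrictions to $(-\infty,t]$ and $(t+m,\infty)$ are independent for every $t$. Any two sets of coordinates more than $m$ apart are then independent. The next lemma supplies block boundaries that preserve stationarity.

**Lemma A.4.** *For every $\ell\ge1$ there is a stationary $24\ell^6$-dependent random subset of $\mathbb Z$ whose consecutive points differ by $\ell$ or $\ell+1$.*

*Proof.* By Holroyd and Liggett (2016, Theorem 1), there is a stationary 1-dependent sequence in $\{1,2,3,4\}$ with adjacent values distinct. Its local maxima form a 3-dependent set with spacings between 2 and 6.

Start from $\mathbb Z$. Repeatedly enumerate the current set and keep the points whose indices lie in an independent copy of the set of maxima. After $k$ rounds the set is stationary, with spacings in $[2^k,6^k]$. By induction it is $6^k$-dependent: an interval of length $6^k$ contains at least six points of the previous set, so the thinnings on its two sides are conditionally independent, each with a law determined by its own side.

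Take $\ell^2\le2^k<2\ell^2$, and divide each spacing into lengths $\ell$ and $\ell+1$ by a fixed rule. The result is $3\cdot6^k$-dependent, and $6^k\le8\ell^6$. ∎

A *local* function is one that depends on finitely many coordinates. A stationary law $P$ on $\{-1,1\}^{\mathbb Z}$ has *type* $(m,D,\beta)$ if it satisfies the following conditions.

- **(P1)** It is $m$-dependent, with pairwise independent uniform coordinates.
- **(P2)** Almost surely, $|S_I|\le D|I|+m$ for all finite intervals $I$.
- **(P3)** $E_P\exp(\lambda S_I)\le\exp\{(2+\beta)\lambda^2|I|\}$ for all real $\lambda$ and finite intervals $I$.
- **(P4)** For every $r\ge1$, $|\operatorname{cov}_P(uf,vg)|\le\beta e^{-\varphi(r)}E_Pu\,E_Pv$. Here $f,g$ are any local functions, bounded by one in absolute value, of the coordinates $t\le0$ and $t\ge r$ respectively. Likewise $u,v\ge0$ are any local functions of $t\le-m$ and $t\ge r+m$.

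Independent signs have type $(1,1,0)$. Iterating (A) shows that $\omega(n)$, $1/\omega(n)$ and $W(n)$ are bounded by powers of $\log n$ for large $n$.

**Lemma A.5.** *Assume (A) and let $n$ be sufficiently large. Let $P$ have type $(m,D,\beta)$, where $1\le m\le n^{1/4}$, $\beta\le1$ and $n^{-1/4}\le\theta\le D\le1$. Put*

$$s=\frac{\theta^2}{65}\sum_{l=n^7}^{n^8}\frac n{\varphi(4nl)} .$$

*There is a law $P'$ that agrees with $P$ on every set of $n^5$ coordinates and has type*

$$\Big(n^{20},\ \theta+\frac{D-\theta}{1+s}+n^{-1/2},\ \beta+\frac1n\Big).$$

*Proof.* *Construction.* Take $\tau=\{\tau_i\}$ from Lemma A.4 with $\ell=n+m$. It is $n^7$-dependent, and its spacings lie in $[n,2n]$. For fixed $\tau$, call block $i$, the interval $[\tau_i,\tau_i+n)$, *marked* if its sum exceeds $\theta n$ in absolute value. Under $P$ the marks are independent. By (P3), their common probability satisfies

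$$\rho\le2e^{-\theta^2n/12}\le e^{-L},\qquad L=\theta^2n/13 .$$

If $\rho=0$, take $P'=P$; the estimate for (P2) below applies with no marked blocks. Assume $\rho>0$.

For $n^7\le l\le n^8$, put $q(l)=\lceil4\varphi(4nl)/L\rceil$. Then $n^6\le q(l)\le n^9$ and $\sum_l1/q(l)\ge s$. For each such $l$, forbid every set of $q(l)$ indices whose consecutive differences are at most $l$. These sets have diameter at most $n^{17}$. Lemma A.3 applies with $M=n^{18}$, and $8\rho M\le e^{-L/2}$.

Let $h_\Gamma$ be the density of $\nu_\Gamma$ with respect to independent Bernoulli$(\rho)$ marks, evaluated at the observed marks. For local $F$, set $E'_\tau F=E_P(h_\Gamma F)$, where $\Gamma$ contains all blocks within distance $m$ of the coordinates of $F$. Marks outside $\Gamma$ are independent of $F$ and the marks in $\Gamma$ jointly. Consistency of $\nu_\Gamma$ therefore shows that this defines a law, independently of the choice of $\Gamma$. Averaging over $\tau$ gives a stationary law $P'$.

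For $N$ coordinates we can take $|\Gamma|\le2N$. If $N\le n^5$, then $h_\Gamma=1$, which gives the asserted agreement and pairwise independence. In general $h_\Gamma\le e^{4\rho|\Gamma|}$, so

$$P'\le e^{8\rho N}P\quad\text{on any }N\text{ coordinates}.\tag{14}$$

*Property (P2).* Suppose $y$ of $k$ consecutive blocks are marked. Under $P'_\tau$, at least $\lfloor y/q(l)\rfloor$ differences between consecutive marked indices exceed $l$. Summing over $l$ gives $k-y\ge sy-n^8$, so $y\le(k+n^8)/(1+s)$.

The absolute sum over $[\tau_i,\tau_{i+1})$ is at most $\theta n+m+1$ for an unmarked block. By (14) and (P2) for $P$, it is at most $Dn+2m+1$ for a marked one. An interval $I$ consists of $k\le|I|/n$ such periods and at most $4n$ other points. Hence

$$|S_I|\le\Big\{\theta+\frac{D-\theta}{1+s}+\frac{2m+1}n\Big\}|I|+n^9+4n,$$

which suffices.

*Property (P4).* Take $u,f,v,g$ as in (P4), with $n^{20}$ in place of $m$. Put

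$$(a,b)=\begin{cases}(-4n^8,\ 8n^8),&r\le4n^8,\\ (m,\ r-\ell),&r>4n^8.\end{cases}$$

Let $\Gamma=\{i:|\tau_i|\le N\}$ for a large deterministic $N$. In the second case omit the indices with $a<\tau_i<b$, whose blocks are more than $m$ from all relevant coordinates. Let $\Gamma_-$ and $\Gamma_+$ consist of the indices in $\Gamma$ with $\tau_i\le a$ and $\tau_i\ge b$, and write $h_\pm=h_{\Gamma_\pm}$.

Among the forbidden subsets of $\Gamma$, delete those contained in neither $\Gamma_-$ nor $\Gamma_+$. The resulting law $\nu_\Gamma^\circ$ has density $h_-h_+$. All deleted sets lie in an interval $V$ of at most $M$ indices whose blocks are within $2nM$ of the origin. Thus the conditional mean of $uv$ under $P$, given the marks in $\Gamma$, does not depend on those in $V$.

In the second case, a deleted set meets both sides. It has a consecutive difference of at least $(b-a)/(2n)\ge r/(4n)$, so its parameter satisfies $4nl\ge r$. In both cases, then, deleted sets have at least $4\varphi(\max(r,4n^8))/L$ elements. Lemma A.3(b) gives

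$$|E'_\tau(ufvg)-E_P(h_-h_+ufvg)|\le\epsilon\,E_P(h_-h_+uv),\qquad \epsilon=3e^{-2\varphi(\max(r,4n^8))}\le\frac{e^{-\varphi(r)}}{3n}.$$

The forbidden family is translation invariant. Hence $h_-$ depends on $\tau$ only through $\tau\cap(-\infty,a]$, and $h_+$ only through $\tau\cap[b,\infty)$. These parts are independent, since $b-a>n^7$. Let $H_\pm$ be the averages of $h_\pm$ over $\tau$. Under $P$, the functions $H_-u$ and $H_+v$ are independent, with means $E_{P'}u$ and $E_{P'}v$. Therefore

$$|E_{P'}(ufvg)-E_P(H_-uf\,H_+vg)|\le\epsilon\,E_{P'}u\,E_{P'}v .$$

Apply this also with $v=g=1$ and with $u=f=1$. In each of these cases the unused factor $H_\pm$ is independent of the rest and has mean one. We obtain

$$|\operatorname{cov}_{P'}(uf,vg)-\operatorname{cov}_P(H_-uf,H_+vg)|\le3\epsilon\,E_{P'}u\,E_{P'}v.$$

In the first case, (P4) for $P$, with weights $H_-u$ and $H_+v$, bounds the second covariance by $\beta e^{-\varphi(r)}E_{P'}u\,E_{P'}v$. In the second case that covariance vanishes by $m$-dependence. This proves (P4). If $r>n^{20}$, no set is deleted and we may take $\epsilon=0$, which completes (P1).

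*Property (P3).* Put $m'=n^{20}$. If $|\lambda|\le1/(2m')$, divide $I$ into intervals of length $m'$, the last possibly shorter. Alternate intervals are independent under $P'$. Cauchy–Schwarz, pairwise independence and $e^x\le1+x+x^2$ for $|x|\le1$ give $E_{P'}e^{\lambda S_I}\le e^{2\lambda^2|I|}$. If $|\lambda|>1/(2m')$, then $8\rho\le\lambda^2/n$, and (14) with (P3) for $P$ gives the claim. ∎

*Completion of case (A).* We may assume that $W$ is unbounded. By (A), for large $n$,

$$\sum_{l=n^7}^{n^8}\frac n{\varphi(4nl)}\asymp W(n^{80})-W(n)\asymp W(n)-W(\lceil\sqrt n\rceil)\asymp\frac{\log n}{\omega(n)} .$$

Take $n_0$ large, and put

$$n_{k+1}=n_k^{80},\qquad D_k=\sqrt{W(n_0)/W(n_k)},\qquad x_k=W(n_{k+1})/W(n_k)-1.$$

Then $x_k\le C_1$ for a constant independent of $n_0$. Both $x_k$ and $D_k$ are bounded below by negative powers of $\log n_k$. Let $\vartheta=1/(2+2C_1)$.

Start with independent signs $P_0$. Given $P_k$ of type $(m_k,D_k,\sum_{i<k}1/n_i)$ with $m_k\le n_k^{1/4}$, apply Lemma A.5 with $n=n_k$ and $\theta=\vartheta D_k$. For large $n_0$ we have $s\ge c\vartheta^2W(n_0)x_k\ge2x_k$. The new constant in (P2) is therefore

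$$D_k\frac{1+\vartheta s}{1+s}+n_k^{-1/2}\le\frac{D_k}{1+x_k}+n_k^{-1/2}\le\frac{D_k}{\sqrt{1+x_k}}=D_{k+1}.$$

Also $m_{k+1}=n_k^{20}=n_{k+1}^{1/4}$, so the induction continues.

Each finite marginal of $P_k$ is eventually constant. The limit is a stationary sequence of pairwise independent uniform signs. It mixes at rate $\varphi$, by (P4) with $u=v=1$ and $\sum_k1/n_k\le1$. For $n_k\le|I|<n_{k+1}$, (14) at all later stages shows that it satisfies $|S_I|\le D_k|I|+n_k^{1/4}$. Since $W(|I|)\le(1+C_1)W(n_k)$, this proves (11). ∎

### A.5 Proof of Theorem 2(b)

The rate $\varphi(2n)+1$ satisfies the same hypotheses as $\varphi$ and has a comparable $W$. Take $e_t$ from part (a) for this rate, and put $y_t=e_t/2$. Let $b_j=\sum_kN_k^{-1}1\{j<N_k\}$, where $N_k$ increases so quickly that $\sum_jb_j^2<\infty$ and $\sum_jb_jW(j)^{-1/2}<\infty$. Then $b_j\downarrow0$, $\sum_jb_j=\infty$, and $\sum_jb_jy_{t-j}$ is bounded. We add rare patterns to $y$ so that every finite word of signs occurs.

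*Patterns.* Enumerate these words by $s\ge1$. For word $s$, of length $l$, an added pattern has three consecutive parts:

1. $u$ entries equal to $1/2$;
2. $l$ entries equal to the word minus the current values of $y$;
3. $v$ equal entries that make the total zero.

Put $\delta=2^{-s}/3$. Choose $J$ with $2lb_J\le\delta$, and then $u$ with $\sum_{j=J+l}^{J+l+u-1}b_j\ge4lb_0$. The filtered contribution of the first two parts is always at least $-\delta$. Indeed, the first part outweighs the second until $J$ periods after the word ends, and afterwards the second contributes at least $-2lb_J$.

Put $H=u+2l$ and choose $v\ge2H$ with $Hv^{-1}\sum_{j<v}b_j\le\delta$. The third part then contributes at least $-\delta$, and $y$ plus the pattern stays in $[-1,1]$. Finally, choose increasing even integers $T_s\ge2(u+l+v)$ with $2Hb_{T_s/2}\le\delta$.

*Placement.* Independently of each other and of $y$, place seeds of class $s$ at each time with probability $\vartheta2^{-s}e^{-\varphi(6T_s)}/(21T_s)$, where $\vartheta>0$ is small. A class-$s$ seed starts its pattern if, for every $s'\ge s$, no other seed of class $s'$ lies within $T_{s'}$ of it. This has positive probability, and the patterns are disjoint.

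Let $\pi^s_t$ be the sum of the class-$s$ patterns, and put $\varepsilon_t=y_t+\sum_s\pi_t^s$. Then $|\varepsilon_t|\le1$ and every word of signs has positive probability, so $\mathcal K_m=[-1,1]^{m+1}$.

Interval sums of the stationary sequence $\pi^s$ are bounded by $2H$, so it is centred. At most one class-$s$ pattern starts in $(t-T_s,t]$. By summation by parts, all earlier ones together contribute at least $-2Hb_{T_s/2}$ at time $t$. Hence

$$\sum_jb_j\pi^s_{t-j}\ge-2^{-s}.\tag{15}$$

*Mixing.* Fix $r$. For each $s$ with $T_s>r/6$, delete the class-$s$ seeds within $10T_s$ of zero. The probability that any seed is deleted is at most $\vartheta e^{-\varphi(r)}$.

Values at time $t$ depend on class-$s$ seeds only within $2T_s$ of $t$. After the deletion, the values at $t\le0$ and $t\ge r$ therefore use disjoint sets of seeds. They use $y$ only at times at most $0$ and at least $r/2$, respectively. The joint sequence $(y_t,\pi^1_t,\pi_t^2,\dots)$ thus has

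$$\alpha(r)\le(e^{-1}+3\vartheta)e^{-\varphi(r)}\le e^{-\varphi(r)}.$$

*Conclusion.* The process $\sum_s\pi_t^s$ is bounded and is nonzero with probability at most $\vartheta$. Lemma A.1 with $p=4$ gives, for finite real sequences $c_j$,

$$\Big\|\sum_jc_j\varepsilon_{-j}\Big\|_2\ge(8^{-1/2}-C\vartheta^{1/4})\Big(\sum_jc_j^2\Big)^{1/2}.$$

Assumption 2 follows for small $\vartheta$. The same lemma gives mean-square convergence of the filtered series, and shows that the contribution of classes $s>k$ tends to zero in mean square as $k\to\infty$. Summing (15) therefore yields $\sum_jb_j\varepsilon_{t-j}\ge\sum_jb_jy_{t-j}-1$. With $a_j=b_j$ and $\mu$ large, $X_t\ge0$ almost surely, whereas $\sum_j\kappa(a_j)=-\sum_jb_j=-\infty$. ∎

## References

Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal* 19, 357–367.

Bourgain, J. and Lewko, M. (2017). Sidonicity and variants of Kaczmarz's problem. *Annales de l'Institut Fourier* 67, 1321–1352.

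Bradley, R. C. and Pruss, A. R. (2009). A strictly stationary, N-tuplewise independent counterexample to the central limit theorem. *Stochastic Processes and their Applications* 119. arXiv:0810.1707.

Bryc, W. and Dembo, A. (1996). Large deviations and strong mixing. *Annales de l'I.H.P. Probabilités et Statistiques* 32, 549–569.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and its Applications* 13, 691–696.

Giraitis, L., Surgailis, D. and Škarnulis, A. (2018). Stationary integrated ARCH(∞) and AR(∞) processes with finite variance. *Econometric Theory* 34, 1159–1179.

Hammond, A. and Sheffield, S. (2013). Power law Pólya's urn and fractional Brownian motion. *Probability Theory and Related Fields* 157, 691–719.

Holroyd, A. E. and Liggett, T. M. (2016). Finitely dependent coloring. *Forum of Mathematics, Pi* 4. arXiv:1403.2448.

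Merlevède, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. *IMS Collections* 5. arXiv:1202.4777.

Pisier, G. (2018). A note on Sidon sets in bounded orthonormal systems. *Journal of Fourier Analysis and Applications*. arXiv:1704.02969.

Scott, A. D. and Sokal, A. D. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *Journal of Statistical Physics* 118, 1151–1261.

Seo, W.-K. (2026). Admissibility of linear time series models under cone constraints. arXiv:2611.32414.

Shearer, J. B. (1985). On a problem of Spencer. *Combinatorica* 5, 241–245.
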